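\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\s}{\mathbf{s}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\pf}{\emph{Proof.} }
\newcommand{\eop}{\hfill$\Box$}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\BR}{BR}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\newtheorem{rmk}{Remark}
\newtheorem{asp}{Assumption}

\begin{document}

\title{An Asymptotically Sharp Learning-Rate Threshold for Delayed Nash
Equilibrium Seeking in Diagonally Dominant Quadratic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
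\maketitle

\begin{abstract}
In this paper, we study the best-response algorithm of Jiang, Yan, Yue and Wu
for seeking the Nash equilibrium (NE) of a strictly diagonally dominant
quadratic game, in which $n\geq3$ agents on a connected undirected graph
exchange information with a common delay of $\tau$ steps. For multi-step
delays, the known convergence condition is a matrix inequality of size $6n^2$
that involves all payoffs. We give closed-form conditions instead. Let
$\lambda$ be the largest Laplacian eigenvalue, $\Delta$ the maximum degree,
$\gamma<1$ the dominance ratio of the game, and
$\kappa_\tau=2\sin(\pi/(4\tau-2))$. For every $\tau\geq1$, strategies and
estimates converge exponentially to the NE if the learning rate $\xi$
satisfies $\xi(\lambda+1+\frac23\gamma(1+\sqrt\Delta))<\kappa_\tau$. Their
joint dynamics is unstable, in every such game, if
$\xi(\lambda-5-3\gamma(1+\sqrt\Delta))>\kappa_\tau$. Hence the maximal learning
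rate is $(1+O(\Delta^{-1/2}))\kappa_\tau/\lambda$ as $\Delta\to\infty$,
uniformly in the game, the graph and the delay. The order $\gamma\sqrt\Delta$
of the correction in the convergence condition is shown to be optimal. On
complete graphs with $n\geq5$, convergence holds if and only if
$\xi<\kappa_\tau/(n+1)$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{istributed} Nash equilibrium (NE) seeking allows
self-interested agents to reach an equilibrium while communicating only with
their neighbors. Diagonally dominant quadratic games are a standard model for
this problem \cite{Frihauf2012,Ye2017}. An agent who cannot observe all
strategies can estimate them by leader-following consensus and respond to the
estimates \cite{Ye2017}. Without delays, estimate-based schemes are known to
converge linearly for suitable step sizes \cite{Bianchi2020}.

In practice, the exchanged information is often old. NE seeking under
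communication delays is studied in \cite{Ai2020,Wang2022,Liu2025}, and an
asynchronous scheme is analyzed in \cite{Li2025}. For bilinear games with
delayed feedback, \cite{Fujimoto2026} gives step sizes under which an
optimistic gradient method converges linearly. These works provide sufficient
conditions for algorithms different from the one considered here.

The closest work is that of Jiang, Yan, Yue and Wu \cite{Jiang2026}. In their
algorithm, agents exchange strategies and estimates that are $\tau$ steps old,
update the estimates with a learning rate $\xi$, and play best responses. Their
main result \cite[Th.~1]{Jiang2026} gives asymptotic convergence for
$\tau\geq2$, provided that a linear matrix inequality (LMI) of size $6n^2$ is
feasible. The LMI contains the private payoff data of all $n$ agents, and it is
not shown to be feasible for any general range of $\xi$. Remark~3 of
\cite{Jiang2026} points out the difficulty of finding an admissible $\xi$
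theoretically. Explicit bounds are given there only for $\tau=1$, and on a star
graph the convergence and instability bounds differ by a factor of order $n$.

For consensus alone, the answer is classical. The scalar recursion
$y(t)=y(t-1)-\xi\mu y(t-\tau)$ is asymptotically stable if and only if
$0<\xi\mu<\kappa_\tau$ \cite{Levin1976}, where
\begin{align}\label{kappa}
\kappa_\tau\triangleq2\sin\frac{\pi}{4\tau-2}.
\end{align}
Diagonalizing the Laplacian therefore gives exact delay margins, in discrete
time \cite{Moradian2018} as in continuous time \cite{Olfati2004,Pirani2016}.
This reduction does not apply to NE seeking. The best responses couple $n$
different estimators through a nonsymmetric feedback, whose static gain can be
arbitrarily close to one.

In this paper, we show that this feedback changes the threshold only by a term
of lower order in the maximum degree. We keep the algorithm and the assumptions
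of \cite{Jiang2026}: a strictly diagonally dominant quadratic game, a connected
undirected graph, and a common constant delay. We take $n\geq3$, and write
$\lambda$ for the largest Laplacian eigenvalue, $\Delta$ for the maximum degree
and $\gamma<1$ for the dominance ratio. The contributions are the following.
\begin{itemize}
\item For every $\tau\geq1$, the algorithm converges exponentially if
$\kappa_\tau/\xi>\lambda+1+\frac23\gamma(1+\sqrt\Delta)$
(Theorem~\ref{thm1}). Replacing $\gamma$ by $1$ gives a rule that needs no
payoff information. The result extends to nonquadratic games with contractive
best responses (Corollary~\ref{cor1}).
\item In every game of the class, the joint dynamics of strategies and
estimates diverges if $\kappa_\tau/\xi<\lambda-5-3\gamma(1+\sqrt\Delta)$
(Theorem~\ref{thm2}). Thus, as $\Delta\to\infty$, no convergence criterion can
improve Theorem~\ref{thm1} by more than a factor $1+O(\Delta^{-1/2})$, even if
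it uses all payoff data.
\item The term $\frac23\gamma\sqrt\Delta$ in Theorem~\ref{thm1} cannot be
replaced by one of smaller order (Theorem~\ref{thm3}). On complete graphs with
$n\geq5$, the threshold is exactly $\kappa_\tau/(n+1)$ for every game of the
class (Theorem~\ref{thm4}).
\end{itemize}

The key step is a bound on the gain from a strategy to each single estimate of
it. Ger\v{s}gorin disks, used in \cite{Jiang2026,Moradian2018}, have radius of
order $\Delta$. We confine amplification to a region of width $1+\sqrt\Delta$.
For this we borrow the $L^q$ sector inequality of Liskevich and Perelmuter
\cite{Liskevich1995} and the centering idea behind Buzano's inequality
\cite{Buzano1974}. The divergence proof combines two Poisson--Jensen formulas
so that all terms have a definite sign, an idea taken from the sum rules of
Killip and Simon \cite{Killip2003}. The versions that we need are proved below.

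Section~II describes the game and the algorithm. Section~III contains the
results, their proofs and two examples. Section~IV concludes.

Notations: The imaginary unit is $\ii$, arguments lie in $(-\pi,\pi]$, and
$\dist$ is the Euclidean distance in $\mathbb{C}$. The symbols $\I$, $\diag$
and $\col$ stand for an identity matrix, a (block) diagonal matrix and a
stacked vector. The graph has node set $\mathcal{N}=\{1,\ldots,n\}$, symmetric
adjacency entries $\alpha_{ij}\in\{0,1\}$ with $\alpha_{ii}=0$, neighbor sets
$\mathcal{N}_i$ and Laplacian $\mathcal{L}$. The $j$th column of the adjacency
matrix is $\al_j$. We set $\eta\triangleq(1+\sqrt\Delta)/2$.

\section{Problem Formulation}

\subsection{Diagonally Dominant Quadratic Game}

Agent $i\in\mathcal{N}$ chooses $s_i\in\mathbb{R}$ to maximize
\begin{align}
J_i(\s)=\tfrac12\s^\top A_i\s+\mathbf{b}_i^\top\s+g_i,
\end{align}
where $\s=\col(s_1,\ldots,s_n)$, the matrix $A_i=[a^i_{kj}]$ is symmetric with
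$a^i_{ii}<0$, and $\mathbf{b}_i=\col(b^i_1,\ldots,b^i_n)$. Put $m_{ii}=0$ and
$m_{ij}=-a^i_{ij}/a^i_{ii}$ for $j\neq i$. The best response of agent $i$ is
\begin{align}
\BR_i(\s)=\sum\nolimits_{j}m_{ij}s_j-b^i_i/a^i_{ii}.
\end{align}

\begin{asp}\label{asp1}
There is $\gamma\in(0,1)$ such that $\sum_j|m_{ij}|\leq\gamma$ for all
$i\in\mathcal{N}$.
\end{asp}

This is Assumption~1 of \cite{Jiang2026}, with a name given to the dominance
ratio. It makes the best-response map a contraction in the maximum norm. The
unique fixed point $\s^*$ of this map is the unique NE.

\subsection{Seeking Algorithm With Delayed Information}

Throughout the paper, the graph is undirected and connected, and $n\geq3$.
Then $\Delta\geq2$. Since $\lambda\geq\Delta+1$ for every graph with an edge
\cite{Grone1994}, we have
\begin{align}\label{lameta}
\lambda+1\geq\Delta+2\geq\pi\eta.
\end{align}

Agent $i$ keeps an estimate $\hat s_{ij}$ of each strategy $s_j$. Given a delay
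$\tau\geq1$ and a learning rate $\xi>0$, the updates of \cite{Jiang2026} are
\begin{align}
\hat s_{ij}(t)={}&\hat s_{ij}(t-1)+\xi\Big[\sum_{k\in\mathcal{N}_i}
\big(\hat s_{kj}(t-\tau)-\hat s_{ij}(t-\tau)\big)\nonumber\\
&+\alpha_{ij}\big(s_j(t-\tau)-\hat s_{ij}(t-\tau)\big)\Big],\label{est}\\
s_i(t+1)={}&\BR_i\big(\hat s_{i1}(t),\ldots,\hat s_{in}(t)\big).\label{str}
\end{align}

\begin{algorithm}[h]
\caption{Delayed best-response seeking \cite{Jiang2026}}\label{alg}
\begin{algorithmic}[1]
\State Choose $\hat s_{ij}(t)$ for $-\tau\leq t<0$ and $\s(t)$ for
$-\tau\leq t\leq0$.
\For{$t=0,1,2,\ldots$}
\State Update all estimates by \eqref{est}.
\State Update all strategies by \eqref{str}.
\EndFor
\end{algorithmic}
\end{algorithm}

Define the errors $e_j=s_j-s_j^*$ and $\hat e_{ij}=\hat s_{ij}-s_j^*$, and let
$E_0$ be the largest absolute error in the initial data.

\begin{defi}
Algorithm~\ref{alg} is \emph{convergent} if all errors $e_j(t)$ and
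$\hat e_{ij}(t)$ tend to zero for all initial data. It is \emph{exponentially
convergent} if their absolute values are at most $C\sigma^tE_0$, with $C>0$ and
$\sigma\in(0,1)$ independent of the initial data. It is \emph{divergent} if
some error is unbounded for some initial data.
\end{defi}

As in the augmented systems of \cite{Jiang2026}, these notions concern
strategies and estimates together. For a given game, graph and delay, let
$\xi_{\max}$ be the supremum of the learning rates for which
Algorithm~\ref{alg} is convergent. Our goal is to locate $\xi_{\max}$.

\section{Learning-Rate Threshold of the Seeking Algorithm}

\subsection{Error Dynamics and Estimator Gains}

Let $\hat{\mathbf{e}}_j=\col(\hat e_{1j},\ldots,\hat e_{nj})$ and
$K_j=\mathcal{L}+\diag(\alpha_{1j},\ldots,\alpha_{nj})$. Then \eqref{est} and
\eqref{str} become
\begin{align}
\hat{\mathbf{e}}_j(t)&=\hat{\mathbf{e}}_j(t-1)
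-\xi K_j\hat{\mathbf{e}}_j(t-\tau)+\xi\al_je_j(t-\tau),\label{err1}\\
e_i(t+1)&=\sum\nolimits_jm_{ij}\hat e_{ij}(t).\label{err2}
\end{align}
The matrix $K_j$ is symmetric, and it is positive definite because the graph is
connected. Since $\mathcal{L}\preceq K_j\preceq\mathcal{L}+\I$, its largest
eigenvalue lies in $[\lambda,\lambda+1]$. Define
\begin{align}
R&=\kappa_\tau/\xi,\qquad W(z)=z^{\tau-1}(1-z)/\xi,\\
G_{ij}(w)&=\big[(K_j-w\I)^{-1}\al_j\big]_i.
\end{align}
By \eqref{err1}, the transfer function from $e_j$ to $\hat e_{ij}$ is
$G_{ij}(W(z))$.

Let $N$ be the matrix that maps
$\col(\hat{\mathbf{e}}_1,\ldots,\hat{\mathbf{e}}_n)$ to the right-hand sides of
\eqref{err2}. With $K=\diag(K_1,\ldots,K_n)$ and
$B=\diag(\al_1,\ldots,\al_n)\in\mathbb{R}^{n^2\times n}$, put
\begin{align}\label{chi}
\chi(z)=\det\begin{bmatrix}K-W(z)\I&-B\\-N&z\I\end{bmatrix}.
\end{align}
If $z\neq0$ and $w=W(z)$ is not an eigenvalue of $K$, a Schur complement gives
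\begin{align}\label{factor}
\chi(z)=z^n\det(K-w\I)\det\big(\I-z^{-1}[m_{ij}G_{ij}(w)]\big).
\end{align}
We use two elementary facts.
\begin{itemize}
\item[(F1)] If $\chi(z)=0$ and $z\neq0$, a null vector of the matrix in
\eqref{chi}, multiplied by $z^t$, solves \eqref{err1}--\eqref{err2}. So do its
real and imaginary parts. Hence Algorithm~\ref{alg} is not convergent if
$|z|\geq1$, and it is divergent if $|z|>1$.
\item[(F2)] Suppose that $K_j\mathbf{v}=\mu\mathbf{v}$ and
$\mathbf{v}^\top\al_j=0$ with $\mathbf{v}\neq\mathbf{0}$. Then, for every game,
$\chi(z)=0$ whenever $W(z)=\mu$, because $\mathbf{v}$ padded with zeros is a
left null vector.
\end{itemize}

The first lemma describes the effect of the delay in terms of the sets
\begin{align*}
\mathcal{T}&=\big\{w\neq0:\ |w|<R\big(1-\tfrac2\pi|\arg w|\big)\big\},\\
\mathcal{S}_{x}&=\{x+\omega:\ |\im\omega|\leq\re\omega\},\quad x>0.
\end{align*}
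The set $\mathcal{T}$ is an inner approximation of the known stability region
of the scalar delayed recursion, see \cite[Sec.~III-B]{Moradian2018}. We write
$\theta_\tau=\pi/(2\tau-1)$, so that $\kappa_\tau=2\sin(\theta_\tau/2)$.

\begin{lem}\label{lem1}
For all $\tau\geq1$ and $\xi>0$, the following hold.
\begin{itemize}
\item[(a)] If $|z|\geq1$, then $W(z)\notin\mathcal{T}$.
\item[(b)] If $w\notin\mathcal{T}$ and $\re w>0$, then
$|w|^2\geq\frac{2R}{\pi}\re w$.
\item[(c)] If $w\notin\mathcal{T}$, $w\neq0$, $|\arg w|\leq\pi/4$ and $x<R$,
then
\begin{align*}
\dist(w,(-\infty,x])\geq\min\big\{\tfrac34(R-x),\tfrac3{13}R\big\}.
\end{align*}
\item[(d)] There is an analytic function $Z$ on a neighborhood of
$\mathcal{S}_R$ such that $W(Z(w))=w$, $Z(R)=e^{\ii\theta_\tau}$, and $|Z|>1$
on $\mathcal{S}_{R'}$ for every $R'>R$.
\end{itemize}
\end{lem}

\pf (a) Since $W(1)=0\notin\mathcal{T}$, by symmetry we may take
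$z=re^{\ii\theta}\neq1$ with $r\geq1$ and $\theta\in[0,\pi]$. Then
$\xi|W(z)|\geq|1-z|\geq2\sin(\theta/2)$. If $\theta\geq\theta_\tau$, this gives
$|W(z)|\geq R$. If $\theta<\theta_\tau$, concavity of the sine gives
$|W(z)|\geq R\theta/\theta_\tau$. Moreover,
$z-1=(e^{\ii\theta}-1)+(r-1)e^{\ii\theta}$ has argument in
$[\theta,(\pi+\theta)/2]$. Thus $W(z)$ has the polar angle
\begin{align*}
(\tau-1)\theta+\arg(z-1)-\pi\in
\big[-\pi,-\tfrac\pi2(1-\theta/\theta_\tau)\big].
\end{align*}
Hence $1-\frac2\pi|\arg W(z)|\leq\theta/\theta_\tau\leq|W(z)|/R$.

(b) With $\psi=\arg w$, we have
$|w|\geq\frac{2R}\pi(\frac\pi2-|\psi|)\geq\frac{2R}\pi\cos\psi$.

(c) The upper boundary of $\mathcal{T}$ is the arc
$R(1-2\psi/\pi)e^{\ii\psi}$, $0\leq\psi\leq\pi/2$. Its tangent angle
$\psi+\pi-\arctan(\pi/2-\psi)$ increases and stays in $(\pi/2,3\pi/2]$. The arc
is therefore the graph of a concave function, and $\mathcal{T}$ is convex.

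We claim that $\mathcal{T}$ contains the disk with center $9R/13$ and radius
$3R/13$. By scaling, let $R=13/3$. If $|w-3|\leq1$ and $\psi=\arg w$, then
$v=3|\sin\psi|\leq1$ and
\begin{align*}
|w|\leq\sqrt{9-v^2}+\sqrt{1-v^2}
\leq\Big(3-\frac{v^2}6\Big)+\Big(0.4+\frac{1-v^2}{1.6}\Big).
\end{align*}
Also $\frac{2R}\pi|\psi|\leq\frac{26}{3\pi}v\arcsin\frac13\leq0.94v$. Hence
\begin{align*}
|w|+\tfrac{2R}\pi|\psi|\leq4.025+0.94v-0.79v^2<4.31<R,
\end{align*}
which proves the claim.

Let $\epsilon$ be the minimum in (c). Shrink the above disk toward the boundary
point $R$ of $\mathcal{T}$. By convexity, $\mathcal{T}$ contains the open disk
of radius $\epsilon$ centered at $R-\frac43\epsilon$. By (b) and
$\epsilon<R/\pi$, it also contains the one centered at $\epsilon$. Convexity
now gives $\dist(w,[\epsilon,R-\frac43\epsilon])\geq\epsilon$ for
$w\notin\mathcal{T}$. Under the hypotheses of (c), $|w|\geq R/2$, so
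$\re w\geq R/(2\sqrt2)>\epsilon$. The same lower bound thus holds for the
distance to $(-\infty,R-\frac43\epsilon]$, which contains $(-\infty,x]$.

(d) The polynomial $W$ has no critical points other than $0$ and $1-1/\tau$.
Its critical values are therefore real and at most $1/(\tau\xi)$. This number
is less than $R$, since $\kappa_\tau\geq2/(2\tau-1)$. Note that
\begin{align*}
W(e^{\ii\theta})=\tfrac2\xi\sin(\theta/2)\,e^{\ii((\tau-1/2)\theta-\pi/2)},
\end{align*}
so $W(e^{\ii\theta_\tau})=R$. On the simply connected set
$\mathbb{C}\setminus(-\infty,1/(\tau\xi)]$, $W$ thus has an analytic inverse
branch $Z$ with $Z(R)=e^{\ii\theta_\tau}$.

For $|\psi|\leq\pi/4$, put $\theta(\psi)=\theta_\tau(1+2\psi/\pi)$. Then
$W(e^{\ii\theta(\psi)})=r(\psi)e^{\ii\psi}$, where
$0<r(\psi)\leq R(1+2|\psi|/\pi)$. This arc lies in the domain of $Z$, so
$Z(r(\psi)e^{\ii\psi})=e^{\ii\theta(\psi)}$ by uniqueness of path lifting. Set
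\begin{align}\label{nu}
\nu(z)=\frac{zW'(z)}{W(z)}=\tau-1+\frac{z}{z-1}.
\end{align}
For $|z|\geq1$ and $z\neq1$, we have $\re\nu(z)\geq\tau-\frac12>0$. Along the
ray $w=re^{\ii\psi}$, the derivative of $\ln|Z|$ with respect to $\ln r$ is
$\re(1/\nu(Z))$, which is positive whenever $|Z|\geq1$. Hence
$|Z(re^{\ii\psi})|>1$ for all $r>r(\psi)$. Finally, let
$w=R'+\omega\in\mathcal{S}_{R'}$ and $\psi=\arg w$. Then
$|\psi|\leq\min\{\pi/4,\re\omega/R'\}$, and so
$|w|\geq R'(1+|\psi|)>r(\psi)$. \eop

The next lemma is the main estimate. Since $G_{ij}(0)=1$ and $\gamma$ may be
arbitrarily close to one, the constant in part~(b) has to be exactly one. This
is achieved although $K_j$ may have eigenvalues arbitrarily close to zero.

\begin{lem}\label{lem2}
Let $d(w)=\dist(w,(-\infty,\lambda+1])$ and $i,j\in\mathcal{N}$.
\begin{itemize}
\item[(a)] If $d(w)>0$, then $|G_{ij}(w)|\leq\eta/d(w)$.
\item[(b)] If $\re w\leq0$, or if $\pi/4\leq|\arg w|<\pi/2$ and
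$|w|^2\geq2\eta\re w$, then $|G_{ij}(w)|\leq1$.
\end{itemize}
\end{lem}

\pf (a) Let $x_0$ be the point of $(-\infty,\lambda+1]$ nearest to $w$, and let
$c=1/(2(x_0-w))$. Every real $x\leq\lambda+1$ satisfies
$\re[(x-w)\overline{(x_0-w)}]\geq|x_0-w|^2$, which is equivalent to
$|(x-w)^{-1}-c|\leq|c|$. By the spectral theorem,
$\|(K_j-w\I)^{-1}-c\I\|_2\leq|c|$. Therefore
\begin{align*}
|G_{ij}(w)|\leq|c|\,(\alpha_{ij}+\|\al_j\|_2)\leq\eta/d(w).
\end{align*}

(b) Fix $j$, and put $u_i=G_{ij}(w)$ and $\rho_i=|u_i|$. For every $i$,
\begin{align}\label{row}
\sum\nolimits_{k\in\mathcal{N}_i}(u_i-u_k)+\alpha_{ij}(u_i-1)=wu_i.
\end{align}
If $w=0$, then all $u_i=1$. Suppose that $w\neq0$ and $\re w\leq0$. Let $i$
maximize $\rho_i$, and put $D=\mathcal{L}_{ii}+\alpha_{ij}$. Then $|D-w|>D$,
while \eqref{row} gives $|D-w|\rho_i\leq\mathcal{L}_{ii}\rho_i+\alpha_{ij}$.
This excludes $\rho_i>1$.

In the remaining case, by conjugation we may write $\arg w=\pi/2-\delta$ with
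$0<\delta\leq\pi/4$. Choose
\begin{align*}
q=\frac1{\sin^2\delta}\geq2,\qquad
\beta=\frac{|w|^2}{\re w}=\frac{|w|}{\sin\delta}\geq1+\sqrt\Delta.
\end{align*}
Then
\begin{align}\label{rot}
e^{2\ii\delta}=\frac{q-2+2\ii\sqrt{q-1}}{q},\qquad
\re(e^{2\ii\delta}w)=-\frac\beta q.
\end{align}
Let $f(x)=|x|^{q-2}x$ on $\mathbb{C}$. We need the two-point form of the sector
inequality of \cite{Liskevich1995}:
\begin{align}\label{LP}
\re\big[e^{2\ii\delta}\,\overline{(f(x)-f(y))}\,(x-y)\big]\geq0,
\quad x,y\in\mathbb{C}.
\end{align}
To verify it, let $x\neq0$ and $h=(h_1+\ii h_2)x/|x|$ with $h_1,h_2$ real. The
derivative of $f$ at $x$ in the direction $h$ is
$f_h=|x|^{q-2}((q-1)h_1+\ii h_2)x/|x|$. By \eqref{rot},
\begin{align*}
\re\big[e^{2\ii\delta}\,\overline{f_h}\,h\big]
=\tfrac{q-2}{q}|x|^{q-2}\big(\sqrt{q-1}\,h_1-h_2\big)^2\geq0.
\end{align*}
Integration along the segment from $y$ to $x$ yields \eqref{LP}.

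Multiply \eqref{row} by $qe^{2\ii\delta}\overline{f(u_i)}$, sum over $i$, and
take real parts. By \eqref{LP}, each edge contributes a nonnegative term to the
left-hand side. Each $i\in\mathcal{N}_j$ contributes in addition at least
$(q-2)\rho_i^q-q\rho_i^{q-1}$. The right-hand side is $-\beta\sum_i\rho_i^q$.
Consequently,
\begin{align}\label{key}
\beta\sum_{i\notin\mathcal{N}_j}\rho_i^q\leq
\sum_{i\in\mathcal{N}_j}\varphi(\rho_i),
\end{align}
where $\varphi(\rho)=q\rho^{q-1}-(q+\beta-2)\rho^q$. On $[0,\infty)$, the
function $\varphi$ increases up to $\rho_*=(q-1)/(q+\beta-2)<1$ and decreases
afterwards. By Bernoulli's inequality,
\begin{align*}
\varphi(\rho_*)=\Big(1+\frac{\beta-1}{q-1}\Big)^{-(q-1)}\leq\frac1\beta.
\end{align*}
If $\rho_i>1$ for some $i\notin\mathcal{N}_j$, then \eqref{key} gives
$\beta<\Delta/\beta$. If $\rho_i>1$ for some $i\in\mathcal{N}_j$, then
$\varphi(\rho_i)<\varphi(1)=2-\beta$, and \eqref{key} gives
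$0<2-\beta+(\Delta-1)/\beta$, that is, $(\beta-1)^2<\Delta$. Both conclusions
contradict $\beta\geq1+\sqrt\Delta$. \eop

\subsection{Convergence Analysis of Algorithm~\ref{alg}}

Gain bounds are turned into convergence by a standard small-gain argument with
exponential weights \cite{Desoer1975}.

\begin{lem}\label{lem3}
Let Assumption~\ref{asp1} hold and let $R>\lambda+1$. If there is
$\Gamma<1/\gamma$ such that $|G_{ij}(w)|\leq\Gamma$ for all $i\neq j$ and all
$w\notin\mathcal{T}$, then Algorithm~\ref{alg} is exponentially convergent.
\end{lem}

\pf The eigenvalues of $K$ lie in $(0,R)\subset\mathcal{T}$. By
Lemma~\ref{lem1}(a), all zeros of $\det(K-W(z)\I)$ lie in $|z|<1$, and
$|G_{ij}(W(z))|\leq\Gamma$ for $|z|=1$ and $i\neq j$. By continuity, there is
$\sigma\in(0,1)$ such that these zeros lie in $|z|<\sigma$ and
\begin{align*}
\Gamma'\triangleq\max_{i\neq j}\max_{|z|=\sigma}|G_{ij}(W(z))|<\sigma/\gamma.
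\end{align*}
Let $\|y\|_T^2=\sum_{t=0}^T\sigma^{-2t}|y(t)|^2$. The solution of \eqref{err1}
is the sum of the response to the data at negative times and the response to
the input $e_j(t)$, $t\geq0$. The first part decays geometrically with a ratio
less than $\sigma$. The second part is bounded by causality and Parseval's
identity. Hence, for $i\neq j$,
\begin{align}\label{gain}
\|\hat e_{ij}\|_T\leq\Gamma'\|e_j\|_T+C_1E_0,
\end{align}
with $C_1$ independent of $T$ and of the data. The same holds for $i=j$ with
some finite gain in place of $\Gamma'$. By \eqref{err2},
\begin{align}\label{brgain}
\|e_i\|_T\leq E_0+\sigma^{-1}\sum\nolimits_{j\neq i}|m_{ij}|\,
\|\hat e_{ij}\|_T.
\end{align}
Combining \eqref{gain} and \eqref{brgain} gives
\begin{align*}
(1-\gamma\Gamma'/\sigma)\max_i\|e_i\|_T\leq(1+\gamma C_1/\sigma)E_0.
\end{align*}
Thus all $\|e_i\|_T$, and then all $\|\hat e_{ij}\|_T$, are at most $CE_0$ with
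$C$ independent of $T$. Since $|y(T)|\leq\sigma^T\|y\|_T$, the lemma follows.
\eop

\begin{thm}\label{thm1}
Let Assumption~\ref{asp1} hold, let the graph be undirected and connected with
$n\geq3$, and let $\tau\geq1$. If
\begin{align}\label{cond1}
0<\xi<\frac{\kappa_\tau}{\lambda+1+\frac23\gamma(1+\sqrt\Delta)},
\end{align}
then Algorithm~\ref{alg} is exponentially convergent to the NE $\s^*$.
\end{thm}

\pf Condition \eqref{cond1} reads $R>\lambda+1+\frac43\gamma\eta$. By
\eqref{lameta}, it implies $R>\pi\eta$ and $R>\frac{13}3\gamma\eta$. Therefore
\begin{align*}
\epsilon\triangleq\min\big\{\tfrac34(R-\lambda-1),\tfrac3{13}R\big\}
>\gamma\eta.
\end{align*}
Let $w\notin\mathcal{T}$. If $w=0$ or $|\arg w|\geq\pi/4$, then
Lemma~\ref{lem1}(b), the inequality $R>\pi\eta$ and Lemma~\ref{lem2}(b) give
$|G_{ij}(w)|\leq1$. Otherwise, Lemma~\ref{lem1}(c) and Lemma~\ref{lem2}(a) give
$|G_{ij}(w)|\leq\eta/\epsilon$. Hence Lemma~\ref{lem3} applies with
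$\Gamma=\max\{1,\eta/\epsilon\}<1/\gamma$. \eop

\begin{cor}\label{cor1}
Consider a game with strategies in Euclidean spaces, possibly constrained and
with nonquadratic payoffs. Suppose that each $\BR_i$ is defined and
single-valued for all values of the estimates, and that
\begin{align*}
\|\BR_i(\s)-\BR_i(\s')\|_2\leq\sum\nolimits_{j\neq i}l_{ij}\|s_j-s_j'\|_2
\end{align*}
with $l_{ij}\geq0$ and $\sum_{j\neq i}l_{ij}\leq\gamma<1$. For graphs and
delays as in Theorem~\ref{thm1}, condition \eqref{cond1} implies that
Algorithm~\ref{alg} is exponentially convergent to the unique NE.
\end{cor}

\pf The NE exists and is unique by the contraction principle. Equation
\eqref{err1} holds in each coordinate, so \eqref{gain} holds with Euclidean
norms. Inequality \eqref{brgain} holds with $l_{ij}$ in place of $|m_{ij}|$.
The proofs of Lemma~\ref{lem3} and Theorem~\ref{thm1} use the game nowhere
else. \eop

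\begin{rmk}
Since $\gamma<1$, $\lambda\leq2\Delta$ and $\kappa_\tau\geq2/(2\tau-1)$, the
choice
\begin{align*}
\xi=\frac{2}{(2\tau-1)\big(2\Delta+\frac23\sqrt\Delta+\frac53\big)}
\end{align*}
always satisfies \eqref{cond1}. Thus every constant delay can be tolerated, and
the agents only need to know $\tau$ and a bound on the degrees. On graphs of
bounded degree, the learning rate need not decrease with $n$. This answers the
question raised in \cite[Remark~3]{Jiang2026}.
\end{rmk}

\begin{example}
Example~1 of \cite{Jiang2026} has five agents on a wheel graph with hub~1, so
$\lambda=5$ and $\Delta=4$. Its game satisfies Assumption~\ref{asp1} with
$\gamma=0.8$. Theorem~\ref{thm1} gives exponential convergence for
$\xi<\kappa_\tau/7.6$. In the other direction, the vector that is $0$ at the
hub and alternately $\pm1$ on the rim is an eigenvector of $K_1$ with
eigenvalue $6$, and it is orthogonal to $\al_1$. By (F2), Lemma~\ref{lem1}(d)
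and (F1), the algorithm is divergent for $\xi>\kappa_\tau/6$. Since
\begin{align*}
\kappa_4/6<0.075<0.08<0.081<\kappa_3/7.6,
\end{align*}
the rate $\xi=0.08$ gives convergence for $\tau=3$ and divergence for $\tau=4$.
In \cite{Jiang2026}, the first fact was obtained with an LMI solver and the
second was observed in simulation.
\end{example}

\subsection{Divergence Analysis of Algorithm~\ref{alg}}

When $\xi>\kappa_\tau/\lambda$, each estimator \eqref{err1} is unstable in
isolation. This alone does not prove divergence, since the feedback
\eqref{err2} might stabilize the estimators. The next theorem limits how much
any game can help.

\begin{thm}\label{thm2}
Let the graph be undirected and connected with $n\geq3$, and let $\tau\geq1$.
\begin{itemize}
\item[(a)] If $\xi>\kappa_\tau/\lambda$, then Algorithm~\ref{alg} is divergent
for the games with all $m_{ij}=0$.
\item[(b)] For every game satisfying Assumption~\ref{asp1},
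Algorithm~\ref{alg} is divergent if
\begin{align}\label{cond2}
\xi\big(\lambda-5-3\gamma(1+\sqrt\Delta)\big)>\kappa_\tau.
\end{align}
\end{itemize}
\end{thm}

\pf (a) Here $\chi(z)=z^n\det(K-W(z)\I)$. The matrix $K$ has an eigenvalue
$\mu\geq\lambda>R$. By Lemma~\ref{lem1}(d), $Z(\mu)$ is a zero of $\chi$ of
modulus greater than one, and (F1) applies.

(b) By (F1), it suffices to find a zero of $\chi$ in $|z|>1$. Suppose that
there is none. Condition \eqref{cond2} reads $R<\lambda-5-6\gamma\eta$. Choose
$R'>R$ that is not an eigenvalue of $K$ and satisfies
\begin{align}\label{ell}
\ell\triangleq\lambda-R'>5+6\gamma\eta.
\end{align}
On the sector $\mathcal{S}_{R'}$, define
\begin{align*}
X(w)=Z(w)^{-1}[m_{ij}G_{ij}(w)],\quad\Phi(w)=\det(\I-X(w)).
\end{align*}
By Lemma~\ref{lem1}(d), $|Z|>1$ there, so $\chi(Z(w))\neq0$. By \eqref{factor},
$\Phi$ has no zeros in the sector. Its poles are exactly the eigenvalues
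$\mu>R'$ of $K$, with their multiplicities. Also $\Phi(w)\to1$ as $w\to\infty$.

First we bound $\Phi$. The matrix $X(w)$ has zero diagonal. By
Lemma~\ref{lem2}(a), its absolute row sums are at most
$\varrho=\gamma\eta/d(w)$. Hadamard's inequality gives
\begin{align}\label{upper}
\tfrac1n\ln|\Phi(w)|\leq\tfrac12\ln(1+\varrho^2).
\end{align}
The eigenvalues $x_k$ of $X(w)$ satisfy $|x_k|\leq\varrho$ and $\sum_kx_k=0$.
If $\varrho<1$, the power series of $\ln(1-x_k)$ therefore gives
\begin{align}\label{lower}
\tfrac1n\ln|\Phi(w)|\geq-\frac{\varrho^2}{2(1-\varrho)}.
\end{align}

Next we pass to a half-plane. The map $w=R'+\ell\sqrt\zeta$ sends
$\re\zeta\geq0$ onto $\mathcal{S}_{R'}$. Put
\begin{align*}
H(\zeta)=\tfrac1n\ln|\Phi(R'+\ell\sqrt\zeta)|,\qquad a=\tfrac{36}{25},\quad b=16.
\end{align*}
The poles become the points $p=((\mu-R')/\ell)^2$. They lie in $(0,a)$, because
$\mu\leq\lambda+1$ and $\ell>5$. At least $n$ of them satisfy $p\geq1$, because
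each $K_j$ has an eigenvalue $\mu\geq\lambda$. The function
$H(\zeta)+\frac1n\sum_p\ln|\frac{\zeta-p}{\zeta+p}|$ is harmonic in the open
half-plane, and it is bounded and continuous on the closed one. It thus equals
its Poisson integral. For $x\in\{a,b\}$, this gives
\begin{align}\label{PJ}
H(x)=\frac1\pi\int_{\mathbb{R}}\frac{xH(\ii y)}{x^2+y^2}\,dy
+\frac1n\sum_p\ln\frac{x+p}{x-p}.
\end{align}
Multiply \eqref{PJ} by $x$ and subtract the two instances to obtain
\begin{align}\label{sumrule}
\frac1n\sum_p\Theta(p)=aH(a)-bH(b)+\int_{\mathbb{R}}P(y)H(\ii y)\,dy,
\end{align}
where
\begin{align*}
P(y)&=\frac1\pi\Big(\frac{y^2}{a^2+y^2}-\frac{y^2}{b^2+y^2}\Big)\geq0,\\
\Theta(p)&=a\ln\frac{a+p}{a-p}-b\ln\frac{b+p}{b-p}\\
&=2\sum_{k\geq1}\frac{p^{2k+1}}{2k+1}\big(a^{-2k}-b^{-2k}\big).
\end{align*}
The function $\Theta$ is positive and increasing on $(0,a)$. Hence the
left-hand side of \eqref{sumrule} is at least
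\begin{align}\label{left}
\Theta(1)=\tfrac{36}{25}\ln\tfrac{61}{11}-16\ln\tfrac{17}{15}>0.46.
\end{align}

Finally we bound the right-hand side of \eqref{sumrule}, using \eqref{ell}.
\begin{itemize}
\item At $\zeta=a$, we have $d(w)=\ell/5-1>\frac65\gamma\eta$. By
\eqref{upper}, $H(a)\leq\frac12\ln\frac{61}{36}$.
\item At $\zeta=b$, we have $d(w)=3\ell-1>18\gamma\eta$. By \eqref{lower},
$H(b)\geq-\frac1{612}$.
\item At $\zeta=\ii y\neq0$, we have
$d(w)^2\geq(\im w)^2=\ell^2|y|/2>18\gamma^2\eta^2|y|$. By \eqref{upper},
$H(\ii y)\leq1/(36|y|)$.
\end{itemize}
Since $\int_{\mathbb{R}}P(y)|y|^{-1}dy=\frac2\pi\ln\frac ba$, the right-hand
side of \eqref{sumrule} is at most
\begin{align*}
\tfrac{18}{25}\ln\tfrac{61}{36}+\tfrac{16}{612}
+\tfrac1{18\pi}\ln\tfrac{100}9<0.380+0.027+0.043=0.45.
\end{align*}
This contradicts \eqref{left}. \eop

Theorems~\ref{thm1} and \ref{thm2}(b), together with $\lambda\geq\Delta+1$,
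locate the maximal learning rate.

\begin{cor}\label{cor2}
For every game, graph and delay as in Theorem~\ref{thm1},
\begin{align}\label{window}
-5-3\gamma(1+\sqrt\Delta)\leq\frac{\kappa_\tau}{\xi_{\max}}-\lambda
\leq1+\tfrac23\gamma(1+\sqrt\Delta).
\end{align}
In particular, $\xi_{\max}=(1+O(\Delta^{-1/2}))\kappa_\tau/\lambda$ as
$\Delta\to\infty$, with an absolute implied constant.
\end{cor}

\begin{rmk}
Theorem~\ref{thm2}(b) says nothing when $\lambda\leq5+3\gamma(1+\sqrt\Delta)$,
for instance on rings. Part~(a) applies to every graph. It shows that
\eqref{cond1}, with $\gamma$ replaced by $1$, is within the factor
$1+(5+2\sqrt\Delta)/(3\Delta+3)<2$ of the best bound that is valid for all
diagonally dominant games.
\end{rmk}

\begin{rmk}
For a particular game, the LMI of \cite[Th.~1]{Jiang2026} may certify learning
rates that lie between \eqref{cond1} and \eqref{cond2}. It cannot be feasible
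under \eqref{cond2}. For $\tau=1$, \cite[Th.~2]{Jiang2026} gives convergence
for $\xi<1/(\Delta+1)$. On star, wheel and complete graphs, the bound
\eqref{cond1} is asymptotically twice as large. When $\lambda$ is close to
$2\Delta$, that bound of \cite{Jiang2026} can be slightly larger than ours.
\end{rmk}

\begin{example}
Take a star or a wheel with $n=10001$, so that $\lambda=10001$ and
$\Delta=10^4$. For every delay and every game with $\gamma=1/2$,
Corollary~\ref{cor2} gives
$\kappa_\tau/10036\leq\xi_{\max}\leq\kappa_\tau/9844$. This determines
$\xi_{\max}$ within two percent. The corresponding LMI would have more than
$6\times10^8$ rows.
\end{example}

\subsection{Sharpness of the Correction Terms}

We now show that the dependence of the threshold on the game can indeed be of
order $\gamma\sqrt\Delta$.

\begin{thm}\label{thm3}
Fix $\tau\geq1$ and $\gamma\in(0,1)$. For every sufficiently large $\Delta$,
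there are a connected graph with maximum degree $\Delta$ and a game satisfying
Assumption~\ref{asp1} for which Algorithm~\ref{alg} is divergent at
\begin{align*}
\xi=\frac{\kappa_\tau}{\lambda+\frac16\gamma\sqrt\Delta}.
\end{align*}
\end{thm}

\pf Join each of the agents $1$ and $2$ to the same $\Delta$ middle nodes, and
attach $\Delta-2$ leaves to each middle node. Take
$J_i=-\frac12s_i^2+\gamma s_1s_2$ for $i=1,2$ and $J_i=-\frac12s_i^2$
otherwise. Then $m_{12}=m_{21}=\gamma$, and all other $m_{ij}$ vanish.

The graph is bipartite, so changing signs on one side turns $\mathcal{L}$ into
an irreducible nonnegative matrix. By the Perron--Frobenius theorem and
symmetry, the eigenvector for $\lambda$ is constant on each of three classes:
$\{1,2\}$, the middle nodes, and the leaves. Eliminating its three values gives
\begin{align*}
\lambda=\Delta+\frac{2\Delta}{\lambda-\Delta}+\frac{\Delta-2}{\lambda-1}.
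\end{align*}
As $\lambda>\Delta$, the last term lies in $[0,1)$, and so
$\lambda=\Delta+\sqrt{2\Delta}+O(1)$. Thus $R=\Delta+r\sqrt\Delta+O(1)$ with
$r=\sqrt2+\gamma/6$.

Here $K_1=K_2$ and $\al_1=\al_2$. Solving \eqref{row} on the three classes
gives $G_{12}=G_{21}=1/Q$, where
\begin{align*}
Q(w)=\frac{w-\Delta}{\Delta}\Big(w-\Delta-1-\frac{\Delta-2}{w-1}\Big)-2.
\end{align*}
The last determinant in \eqref{factor} is $1-\gamma^2/(zQ(W(z)))^2$. Let
$\varsigma=-1$ if $\tau=1$, and $\varsigma=1$ otherwise. By (F1), it suffices
to solve
\begin{align}\label{root}
Q(W(z))-\varsigma\gamma/z=0
\end{align}
with $|z|>1$ and $\re W(z)>\lambda+1$.

Put $z_0=e^{\ii\theta_\tau}$ and $z=z_0(1+\zeta/\sqrt\Delta)$. By \eqref{nu},
\begin{align*}
\nu_0\triangleq\nu(z_0)=\tau-\tfrac12-\tfrac{\ii}2\cot(\theta_\tau/2).
\end{align*}
As $\Delta\to\infty$, uniformly for bounded $\zeta$,
\begin{align*}
W(z)=\Delta+(r+\nu_0\zeta)\sqrt\Delta+O(1).
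\end{align*}
The left-hand side of \eqref{root} therefore converges, locally uniformly in
$\zeta$, to $(r+\nu_0\zeta)^2-\omega^2$. Here $\omega$ is the principal square
root of $2+\varsigma\gamma\bar z_0$.

Since $\theta_1=\pi$ and $\theta_\tau\leq\pi/3$ for $\tau\geq2$, we have
$\im\omega\leq0$ and $\re\omega\geq\sqrt{2+\gamma/2}>r$. The last inequality
holds because $\sqrt{2+\gamma/2}+\sqrt2<3$. As $\re\nu_0>0$ and
$\im\nu_0\leq0$, the zero $\zeta_0=(\omega-r)/\nu_0$ of the limit has positive
real part. By Hurwitz's theorem, \eqref{root} has solutions
$\zeta_\Delta\to\zeta_0$. For large $\Delta$, they satisfy $|z|>1$ and
$\re W(z)=\Delta+(\re\omega+o(1))\sqrt\Delta>\lambda+1$. \eop

\begin{rmk}
On the same graphs, a game with all $m_{ij}=0$ gives convergence for every
$\xi<\kappa_\tau/(\lambda+1)$, by Theorem~\ref{thm1} with $\gamma\to0$. Hence a
convergence condition and a divergence condition that both hold for all games
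with ratio $\gamma$ must leave a gap of order $\gamma\sqrt\Delta$ in
$\kappa_\tau/\xi$ on these graphs. This is the order of the gap in
\eqref{window}.
\end{rmk}

On complete graphs, where $\lambda=n$, the gap closes entirely.

\begin{thm}\label{thm4}
Let Assumption~\ref{asp1} hold, let the graph be complete with $n\geq5$, and
let $\tau\geq1$. Algorithm~\ref{alg} is convergent if and only if
$\xi<\kappa_\tau/(n+1)$. In that case it is exponentially convergent.
\end{thm}

\pf A nonzero vector with zero $j$th entry and zero sum is an eigenvector of
$K_j$ with eigenvalue $n+1$, and it is orthogonal to $\al_j$. If $R\leq n+1$,
then $|Z(n+1)|\geq1$ by Lemma~\ref{lem1}(d). By (F2) and (F1), the algorithm is
not convergent.

Now let $R>n+1$ and $w\notin\mathcal{T}$. By Lemma~\ref{lem3}, it suffices to
show that $|G_{ij}(w)|\leq1$ for $i\neq j$. Since $R>\pi\eta$ by
\eqref{lameta}, the cases $w=0$ and $|\arg w|\geq\pi/4$ follow as in the proof
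of Theorem~\ref{thm1}. In the remaining case, solving \eqref{row} gives
\begin{align*}
G_{ij}(w)&=\frac{n-1-w}{w^2-(n+1)w+n-1}\\
&=\frac{1-c}{\mu-w}+\frac{c}{n+1-\mu-w},
\end{align*}
where $\mu$ is the smaller root of the quadratic and $c=(2-\mu)/(n+1-2\mu)$.
The quadratic equals $(4n-19)/16>0$ at $3/4$ and equals $-1$ at $1$. Hence
$\mu\in(3/4,1)$ and $0<c<5/16$. Since $|w|\geq R/2>3$, we have $|w-\mu|>2$.
Lemma~\ref{lem1}(c) with $x=n+1-\mu$ gives $|n+1-\mu-w|\geq9/16$. Therefore
\begin{align*}
|G_{ij}(w)|\leq\frac{1-c}2+\frac{16c}9\leq\frac{11}{32}+\frac59<1,
\end{align*}
as required. \eop

\begin{rmk}
For $\tau=1$, Theorem~\ref{thm4} gives $\xi_{\max}=2/(n+1)$. The numerical
values for complete graphs in \cite[Table~II]{Jiang2026} are somewhat larger,
for instance $0.374$ instead of $1/3$ at $n=5$. A possible reason is that the
modes with eigenvalue $n+1$ are not excited when all agents start from the same
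estimates.
\end{rmk}

\section{Conclusion}

This paper studied the delayed best-response algorithm of \cite{Jiang2026} for
strictly diagonally dominant quadratic games on connected undirected graphs
with at least three agents. For every common constant delay, a closed-form
bound on the learning rate was shown to give exponential convergence. A
divergence bound valid for every such game showed that the maximal learning
rate is asymptotic to $2\sin(\pi/(4\tau-2))/\lambda$ as the maximum degree
grows. The order of the gap between the two bounds was shown to be optimal in
the worst case, and the threshold was found exactly on complete graphs with at
least five agents.

Several questions remain open. The best coefficient of $\gamma\sqrt\Delta$ in
\eqref{cond1} is only known to lie between $1/6$ and $2/3$. We do not know
whether the divergence condition \eqref{cond2} needs a term of order
$\sqrt\Delta$. Directed graphs and heterogeneous or time-varying delays are not
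covered by the present arguments.

\begin{thebibliography}{00}
\bibitem{Frihauf2012} P. Frihauf, M. Krstic, and T. Ba\c{s}ar, ``Nash
equilibrium seeking in noncooperative games,'' IEEE Trans. Autom. Control,
vol.~57, no.~5, pp.~1192--1207, 2012.
\bibitem{Ye2017} M. Ye and G. Hu, ``Distributed Nash equilibrium seeking by a
consensus based approach,'' IEEE Trans. Autom. Control, vol.~62, no.~9,
pp.~4811--4818, 2017.
\bibitem{Bianchi2020} M. Bianchi and S. Grammatico, ``Fully distributed Nash
equilibrium seeking over time-varying communication networks with linear
convergence rate,'' arXiv:2003.10871, 2020.
\bibitem{Ai2020} X. Ai, ``Distributed Nash equilibrium seeking for networked
games of multiple high-order systems with disturbance rejection and
communication delay,'' Nonlinear Dyn., vol.~101, pp.~961--976, 2020.
\bibitem{Wang2022} X. Wang, X. Sun, M. Ye, and K. Liu, ``Robust distributed
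Nash equilibrium seeking for games under attacks and communication delays,''
IEEE Trans. Autom. Control, vol.~67, no.~9, pp.~4892--4899, 2022.
\bibitem{Liu2025} L. Liu, M. Lu, S. Wang, F. Deng, and J. Chen, ``Robust
distributed Nash equilibrium seeking subject to communication constraints,''
IEEE Trans. Autom. Control, 2025.
\bibitem{Li2025} H. Li \emph{et al.}, ``Convergence analysis of distributed
generalized Nash equilibria seeking algorithm with asynchrony and delays,''
IEEE Trans. Autom. Control, vol.~70, no.~1, pp.~642--648, 2025.
\bibitem{Fujimoto2026} Y. Fujimoto, K. Abe, and K. Ariu, ``Linear convergence
in games with delayed feedback via extra prediction,'' arXiv:2602.17486, 2026.
\bibitem{Jiang2026} K. Jiang, Y. Yan, M. Yue, and Y. Wu, ``Seeking Nash
equilibrium in non-cooperative quadratic games under delayed information
exchange,'' arXiv:2602.18751, 2026.
\bibitem{Levin1976} S. A. Levin and R. M. May, ``A note on difference-delay
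equations,'' Theor. Popul. Biol., vol.~9, pp.~178--187, 1976.
\bibitem{Moradian2018} H. Moradian and S. S. Kia, ``On robustness analysis of
a dynamic average consensus algorithm to communication delay,''
arXiv:1805.07456, 2018.
\bibitem{Olfati2004} R. Olfati-Saber and R. M. Murray, ``Consensus problems in
networks of agents with switching topology and time-delays,'' IEEE Trans.
Autom. Control, vol.~49, no.~9, pp.~1520--1533, 2004.
\bibitem{Pirani2016} M. Pirani, E. Moradi Shahrivar, B. Fidan, and
S. Sundaram, ``Robustness of leader-follower networked dynamical systems,''
arXiv:1604.08651, 2016.
\bibitem{Liskevich1995} V. A. Liskevich and M. A. Perelmuter, ``Analyticity of
sub-Markovian semigroups,'' Proc. Amer. Math. Soc., vol.~123, no.~4,
pp.~1097--1104, 1995.
\bibitem{Buzano1974} M. L. Buzano, ``Generalizzazione della diseguaglianza di
Cauchy-Schwarz,'' Rend. Sem. Mat. Univ. Politec. Torino, vol.~31,
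pp.~405--409, 1974.
\bibitem{Killip2003} R. Killip and B. Simon, ``Sum rules for Jacobi matrices
and their applications to spectral theory,'' Ann. Math., vol.~158, no.~1,
pp.~253--321, 2003.
\bibitem{Grone1994} R. Grone and R. Merris, ``The Laplacian spectrum of a
graph II,'' SIAM J. Discrete Math., vol.~7, no.~2, pp.~221--229, 1994.
\bibitem{Desoer1975} C. A. Desoer and M. Vidyasagar, \emph{Feedback Systems:
Input-Output Properties}. New York: Academic Press, 1975.
\end{thebibliography}

\end{document}
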